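\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1.}}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Three Shills Control a Slow Vicsek Flock in General Position from Arbitrary Headings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft control steers a multi-agent system by adding shills, which the ordinary agents mistake for their own kind. Han, Li and Guo proved that one fully informed shill can synchronize the noise-free planar Vicsek model if the headings start in a half circle. They asked when the state can be controlled and what a shill has to observe. We prove that three fully informed shills, free to jump as in their work, control a slow flock of any size from arbitrary initial headings. In finite time they bring it exactly to any prescribed distinct positions with any prescribed common heading. The initial positions must be in general position, and the speed must be polynomially small in the number of agents and in the margin of general position. At speed zero, by contrast, synchronization can require a number of shills proportional to the size of the flock. We also prove that from a half circle, at every positive speed, no observation is needed: one slightly faster shill on a fixed path synchronizes every planar flock of that speed. This is impossible in three dimensions.
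\end{abstract}

\begin{IEEEkeywords}
Collective Behavior, Soft Control, Vicsek Model, Shill Agent, Controllability
\end{IEEEkeywords}

\section{Introduction}

The local rules of a flock or a crowd usually cannot be rewritten. \emph{Soft control}, introduced by Han, Li and Guo \cite{HLG}, leaves these rules alone and adds a few controlled agents, called \emph{shills}. A shill has no more weight in a neighbor's decision than any other agent. For the model of Vicsek \emph{et al.} \cite{Vicsek} without noise, it is proved in \cite{HLG} that one shill can drive all headings from $[0,\pi)$ to $\pi$. That shill sees the whole flock and jumps at each step to the agent whose heading is worst. The same paper raises several general problems, and we study two of them.

(I) \textbf{\textit{When can a few shills control the state of the flock?}} Inside a half circle the local rule is an averaging rule, so the worst heading never becomes worse. On the whole circle this monotonicity is lost. Headings can wind around a cycle of the neighbor graph, and such patterns can be stable \cite{SS}. On a motionless flock of $n$ agents they can withstand a number of shills proportional to $n$ (Proposition 5). Nevertheless, we prove that if the flock moves slowly and starts in general position, \emph{three} shills suffice for all initial headings (Theorem 1). They prescribe the final common heading and all $n$ final positions exactly. For random initial positions in a square, a speed of a fixed negative power of $n$, in units of the interaction radius, is slow enough with high probability.

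(II) \textbf{\textit{How much must a shill observe?}} For initial headings in $[0,\pi)$ and any positive speed $v$, the answer is nothing. We construct one path, of speed at most $(1+\varepsilon)v$, along which a shill synchronizes every such flock (Theorem 6). The path does not depend on the number of agents, the interaction radius or the initial state. In three dimensions no such path exists (Proposition 9).

The closest continuation of \cite{HLG} is by Han and Wang \cite{HW}, who synchronize a Vicsek-like model with a shill of bounded speed that uses feedback from the group. The results on leaders in \cite{JLM,CA} rest on linear averaging of angles and on connectivity assumptions. For the nonlinear rule on general graphs, the standard convergence theory needs a half circle \cite{Moreau,SS}. The global algorithms discussed in \cite{SS} change the local rule, which soft control forbids. Chen \cite{Chen} studies the Vicsek model with an input on every agent. Global control of other flocking models is obtained in \cite{CFPT,CKRT} by external forces. Small speed is a familiar assumption in the study of self-organized synchronization \cite{CLG}. We know of no earlier theorem in which a bounded number of shills controls the original Vicsek rule from arbitrary headings.

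Several tools are borrowed. Our energy is the circular analogue of the one for synchronous threshold networks \cite{GO}. We leave saddle points by comparing two orbits, as in \cite{Jin}. Acting on the agent with the largest error is the idea of \cite{HLG,CFPT}. Theorem 6 uses Chazelle's $s$-energy bound \cite{Chazelle} and the classical spiral search for a target of known speed.

Section II gives the model and two basic operations of shills. Section III treats question (I), Section IV treats question (II), and Section V lists what remains open.

\section{Soft Control of the Vicsek Model}

We identify the plane with $\mathbb C$. Agent $j\in\{1,\dots,n\}$ has a position $x_j(t)$ and a heading $u_j(t)=e^{i\theta_j(t)}$. All ordinary agents have speed $v$ and interaction radius $r>0$. A shill has a position $p$ and a heading $\sigma$ with $|\sigma|=1$. Put
\begin{equation}\label{sum}
S_j(t)=\sum_{k:\,|x_k(t)-x_j(t)|\le r}u_k(t)\;+\sum_{\text{shills }(p,\sigma):\,|p-x_j(t)|\le r}\sigma ,
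\end{equation}
where the first sum includes $k=j$. The local rule is
\begin{equation}\label{rule}
u_j(t+1)=\frac{S_j(t)}{|S_j(t)|},\qquad x_j(t+1)=x_j(t)+v\,u_j(t+1).
\end{equation}
If $S_j(t)=0$, the agent keeps its heading.

In Section III the shills have the same powers as in \cite{HLG}. The controller knows the state and chooses the position and heading of each shill freely at each step. A shill that is not needed is placed far away. We use two operations.

(\textbf{A}) \emph{Hiding, by one shill.} A shill at $x_l$ with heading $-u_l$ is seen by exactly those agents that see $l$. It removes $u_l$ from every sum, including $S_l$.

(\textbf{B}) \emph{Correcting, by two shills.} Suppose no other agent is at $x_j$. Choose a point $p$ at distance $r$ from $x_j$ and not at distance exactly $r$ from any other agent. Let $p'$ be very close to $p$ and farther from $x_j$. The shills $(p,\sigma)$ and $(p',-\sigma)$ add $\sigma$ to $S_j$ and change no other sum. Let $S$ be the sum without them, and suppose $|S|\le n$. They can give agent $j$
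\begin{itemize}
\item any heading, if $|S|<1$;
\item any heading within angle $1/n$ of $S/|S|$, if $S\ne0$.
\end{itemize}
Indeed, in both cases the open ray from $0$ in the desired direction contains a point within distance $1$ of $S$. It therefore meets the unit circle centered at $S$.

On a fixed undirected neighbor graph, a \emph{free step} is the heading update in (\ref{rule}) without shills. A \emph{corrected step} is the same update with one new heading altered as (B) allows.

\section{The Case of Arbitrary Headings}

Let $Q\ge n\ge2$. We call positions $x_1,\dots,x_n$ \emph{$Q$-generic} if
\begin{equation}\label{generic}
|x_j-x_k|\ge r/Q\quad\text{and}\quad \bigl||x_j-x_k|-r\bigr|\ge r/Q\qquad(j\ne k).
\end{equation}
Almost every configuration is $Q$-generic for some $Q$. No connectivity is assumed.

\head{Theorem 1} There is an absolute constant $C$ with the following property. Let the initial positions be $Q$-generic, let the initial headings be arbitrary, and let $0<v\le rQ^{-C}$. Let $\varphi$ be any angle.

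(a) Three shills can make all headings exactly $e^{i\varphi}$ within $51n^2r/v$ steps.

(b) For any distinct points $y_1,\dots,y_n$, three shills can achieve $x_j(t)=y_j$ and $u_j(t)=e^{i\varphi}$ for all $j$ at some finite time $t$.

\medskip
For example, let $r\le1$ and let the positions be independent and uniform in the unit square. A given pair violates (\ref{generic}) with probability at most $5\pi/Q$. Taking $Q=n^3$, we see that with probability at least $1-8/n$ the theorem applies to all $0<v\le rn^{-3C}$ and all initial headings.

The control law does not try to unwind the pattern of headings. It makes the pattern rotate. Each agent then travels around a tiny loop, so the flock almost stands still. One agent is hidden from the others, and its rotation is made slightly uneven, so that it drifts out of the flock. The agents are removed in this way one after another and are then reassembled.

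\head{Proof} We scale lengths so that $r=1$ and write $p_j=x_j(0)$. We use Lemmas 2 and 3, which are proved below.

\emph{Step 1: parameters.} Lemma 2 provides a number $\gamma=Q^{-c_1}\le1/(2Q)$ and a direction of escape. After rotating the plane and relabelling the agents, it gives $\re p_j\ge\re p_{j+1}+\gamma$. It also ensures that no point of the ray $p_l+[0,\infty)$ is within $\gamma$ of two of the unit circles centered at the points $p_j$, $j\ne l$.

Let $c_2$ be the constant of Lemma 3. Put
\[
q=\bigl\lceil\max(n^{c_2},\,2000n^2/\gamma)\bigr\rceil,\qquad P=8q^3,\qquad \omega=2\pi/P .
\]
These integers are bounded by fixed powers of $Q$. We can therefore choose $C$ so that
\begin{equation}\label{small}
nv\,(q^{c_2}+P+1)\le\gamma/20 .
\end{equation}

\emph{Step 2: stages.} There are $n$ stages. In stage $l$, agent $l$ is \emph{active}, the agents $j>l$ are \emph{waiting}, and the agents $j<l$ are \emph{released}. We maintain three properties by induction on time.
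\begin{enumerate}
\item[(P1)] Until its own stage begins, agent $j$ stays within $\gamma/10$ of $p_j$.
\item[(P2)] The active agent $l$ stays within $\gamma/4$ of the ray $p_l+[0,\infty)$.
\item[(P3)] A released agent $j$ has heading $1$, and $\re x_j>\re x_k+2$ for all $k>j$.
\end{enumerate}
They imply that all positions are distinct and that the graph of the waiting agents does not change during a stage. They also give $\re x_j<\re x_l$ for every waiting $j$. Hence a shill at $x_l+1$ is seen by agent $l$ alone.

The first shill hides $l$ throughout stage $l$. The waiting agents then evolve on a fixed graph, whatever $l$ does, and the other two shills can correct them. By Lemma 3, after at most $q^{c_2}$ preliminary steps we can restart the clock and keep
\begin{equation}\label{spin}
\bigl|u_j(t)-e^{i\omega t}z_j^{\,t\bmod2}\bigr|\le1/q
\end{equation}
for every waiting $j$. Here $z_j^0,z_j^1$ are fixed unit vectors, and only every $q$-th step needs a correction. We divide the following time into \emph{revolutions} of $P$ steps. Since $P$ is even and larger than $2$, the vectors $e^{i\omega t}z_j^{\,t\bmod 2}$ sum to zero over any $P$ consecutive steps. In $t$ steps, a waiting agent is therefore displaced by at most
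\begin{equation}\label{drift}
v(P+t/q).
\end{equation}

\emph{Step 3: moving the active agent.} Fix a revolution, and let $V$ be the set of waiting neighbors of $l$ at its start. Suppose a waiting agent $j$ enters or leaves the neighborhood of $l$ during the revolution. Then $\bigl||x_l-x_j|-1\bigr|\le2vP$ at the start. By (P1) and (P2), the point of the ray nearest to the starting position of $l$ is within $\gamma/4+\gamma/10+2vP<\gamma$ of the unit circle about $p_j$. There is thus at most one such $j$.

For $s=0,1$ write $\sum_{j\in V}z_j^s=R_se^{i\psi_s}$ with $0\le R_s\le n$. Consider a step $t$ that needs no correction, and let $s=t\bmod2$. Without the second and third shills, $S_l(t)$ differs from $R_se^{i(\omega t+\psi_s)}$ by at most $1+n/q$. Define
\[
H(\psi)=e^{i(\psi-\kappa\sin\psi)},\qquad \kappa=\frac1{4n},\qquad
Z=\max(R_s,\tfrac14)\,H(\omega t+\psi_s).
\]
Then $|Z-R_se^{i(\omega t+\psi_s)}|\le\frac14+n\kappa=\frac12$. So $Z-S_l(t)$ has modulus at most $2$ and is a sum of two unit vectors. We put the two shills at $x_l+1$ with these headings. The result is
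\[
u_l(t+1)=H(\omega t+\psi_s).
\]

The imaginary part of $H$ is odd, so the mean $\mu$ of $H$ over the circle is real. It satisfies
\[
\mu=\frac1{2\pi}\int_0^{2\pi}\sin\psi\,\sin(\kappa\sin\psi)\,d\psi\ge\frac\kappa3=\frac1{12n}.
\]
The function $H$ is $2$-Lipschitz. For each parity, the angles $\omega t+\psi_s$ of one revolution form a grid of spacing $2\omega$ on the circle. A fraction $1/q$ of the steps is lost to corrections. The displacement of $l$ in one revolution is therefore
\begin{equation}\label{gain}
vP(\mu+E),\qquad |E|\le4\omega+2/q\le3/q .
\end{equation}

We perform $\lceil48n/(vP)\rceil$ revolutions, which take at most $49n/v$ steps. By (\ref{small}) and (\ref{drift}), the total displacement of a waiting agent over all stages is at most
\[
nv(q^{c_2}+P+1)+49n^2/q\le\gamma/10 .
\]
This allows for one extra step in each stage and proves (P1). By (\ref{gain}), the distance of $l$ from its ray is at most
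\[
\gamma/10+v(q^{c_2}+P+1)+147n/q\le\gamma/4,
\]
which proves (P2).

The terms $vP\mu$ in (\ref{gain}) add up to at least $4$. After the last revolution, $\re x_l$ thus exceeds the real part of every waiting agent by more than $3$. In one extra step we give both shills at $x_l+1$ the heading $1$, and $l$ takes that heading. We then release $l$. Its real part now grows at the largest possible rate, and the later operations do not change its sum. Hence (P3) holds. In stage $n$ nobody is waiting, and only the extra step is needed.

\emph{Step 4: proof of (a).} Each stage takes at most $50n/v$ steps. At the end, all mutual distances exceed $2$. For $|\delta|\le\pi/3$, a shill at the position of an isolated agent of heading $u$, showing the heading $ue^{2i\delta}$, turns that agent by $\delta$. In $3n$ steps we can therefore give all agents any common heading. The distances change by at most $6nv<1/2$, so the agents stay isolated. This proves (a).

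\emph{Step 5: an exact move.} Rotate the plane so that $\varphi=0$. Suppose all headings are $1$ and the positions are distinct. We work in the frame that moves with velocity $v$.

For $|\delta|\le1/n$, use (B) to give agent $j$ the heading $e^{i\delta}$. At the next step, put one shill at $x_j$ with heading $e^{-i\delta}$. Every sum (\ref{sum}) is then real and positive, so all headings are $1$ again. Agent $j$ has moved by $v(e^{i\delta}-1)$, and no other agent has moved.

Let $\re\zeta<0$. For large $N$, the number $2+\zeta/(Nv)$ has modulus less than $2$. It equals $e^{i\delta_1}+e^{i\delta_2}$, where $\delta_1,\delta_2\to0$ as $N\to\infty$. Repeating these two moves $N$ times displaces $j$ by exactly $\zeta$, along a path arbitrarily close to the segment $[x_j,x_j+\zeta]$. If this segment contains no other agent, (B) remains available throughout.

Now take distinct targets whose real parts are smaller than those of all agents. Each agent can be joined to its target by two segments of the above kind, through a generic intermediate point. Moving the agents one at a time, we reach these targets exactly, with all headings $1$.

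\emph{Step 6: proof of (b).} After stage $n$, turn all agents to the heading $-1$ as in Step 4, wait $m$ steps, and turn them to the heading $1$. The agents stay isolated. Their positions are now $b_j-mv$, where the $b_j$ are distinct and do not depend on $m$.

Choose an integer $k\ge0$ with $\max_j\re(y_j-kv)<\min_j\re b_j$. Step 5 carries $(b_j)$ to $(y_j-kv)$ in the moving frame, in some number $t_0$ of steps. By translation invariance, the same moves started from $(b_j-mv)$ end at the true positions $y_j+(t_0-k-m)v$. We take $m=t_0$ and wait $k$ more steps. \done

It remains to prove the two lemmas. The first is geometric.

\head{Lemma 2} There is an absolute constant $c_1\ge2$ with the following property. Let $r=1$, let $p_1,\dots,p_n$ be $Q$-generic, and put $\gamma=Q^{-c_1}$. Then some unit vector $\nu$ satisfies:

(i) $|\re((p_j-p_k)\bar\nu)|\ge\gamma$ for all $j\ne k$;

(ii) for distinct $j,k,l$, no point of $p_l+[0,\infty)\nu$ is within $\gamma$ of both unit circles centered at $p_j$ and $p_k$.

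\head{Proof} For one pair, (i) fails on a set of directions of measure $O(\gamma Q)$.

Fix $j,k,l$. Let $\Omega$ be the set of points within $2\gamma$ of both circles, and put $d=|p_j-p_k|\ge1/Q$. In polar coordinates $(\varrho,\alpha)$ about $p_j$, the squared distance to $p_k$ is $\varrho^2+d^2-2\varrho d\cos\alpha$. For each $\varrho\in[1-2\gamma,1+2\gamma]$, membership in $\Omega$ confines $\cos\alpha$ to an interval of length $O(\gamma Q)$. It thus confines $\alpha$ to a set of measure $O(\sqrt{\gamma Q})$. So $\Omega$ has area $O(\gamma\sqrt{\gamma Q})$.

A point that violates (ii) is at distance at least $1/Q-\gamma\ge1/(2Q)$ from $p_l$. The next piece of the ray, of length $\gamma$, lies in $\Omega$. Computing the area of $\Omega$ in polar coordinates about $p_l$, we find that the bad directions have measure $O(Q^{3/2}\gamma^{1/2})$.

There are at most $Q^2$ pairs and $Q^3$ triples. For large $c_1$, the total measure of bad directions is less than $2\pi$. \done

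The second lemma is the heart of the proof. It holds for every graph.

\head{Lemma 3} There is an absolute constant $c_2$ with the following property. Take a fixed undirected graph with at most $n$ vertices, any initial headings, and an integer $q\ge n^{c_2}$. Put $\omega=2\pi/(8q^3)$. After at most $q^{c_2}$ free or corrected steps, one can restart the clock and maintain (\ref{spin}) for all vertices and all $t\ge0$, with suitable unit vectors $z_j^0,z_j^1$. In this second part only every $q$-th step is corrected.

\medskip
We first set up notation. Let $K$ be the adjacency matrix with ones on the diagonal, and let $\Phi$ be the free step. Thus $(Ku)_j=|(Ku)_j|\,(\Phi u)_j$. Let $\dist(u,u')$ be the largest angle between corresponding headings. Call $u$ \emph{regular} if $|(Ku)_j|\ge1/(8n)$ for all $j$.

Within distance $1/(16n^2)$ of a regular state, all sums have modulus at least $1/(16n)$. There $\Phi$ is smooth in angular coordinates, with
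\begin{equation}\label{jac}
\frac{\partial\arg(\Phi u)_j}{\partial\theta_k}=\frac{K_{jk}\re((\Phi u)_j\bar u_k)}{|(Ku)_j|}.
\end{equation}
These derivatives are at most $16n$ in modulus, and the second derivatives are $O(n^2)$.

Suppose that $z^0=u$ and $z^1=\Phi u$ are both regular. For $s=0,1$ let $D_s$ be the diagonal matrix with entries $|(Kz^{1-s})_j|$. In \emph{chart $s$}, the state $(z_j^se^{iw_j})_j$ has the coordinate vector $W=D_s^{1/2}w$, with Euclidean norm $|W|$. Put
\[
\Gamma_{jk}=K_{jk}\re(z_j^1\bar z_k^0),\qquad B=D_1^{-1/2}\,\Gamma\,D_0^{-1/2},\qquad B_0=B,\quad B_1=B^{\top}.
\]
Let $f_s$ be $\Phi$ written from chart $s$ to chart $1-s$, and let $\eta_0=\dist(\Phi^2u,u)$.

By (\ref{jac}), $Df_0(0)=B$. Since $K$ is symmetric, replacing $\Phi^2u$ by $u$ in the formula for $Df_1(0)$ gives $B^\top$. Consequently there is a fixed power $A$ of $n$, with $A\ge100n^2$, such that
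\begin{equation}\label{lin}
|f_s(0)|\le A\eta_0,\qquad \|Df_s(W)-B_s\|\le A(|W|+\eta_0)
\end{equation}
whenever $|W|,\eta_0\le1/A$. Also, $|W|$ and the distance to $z^s$ agree within a factor $A$.

We call $u$ \emph{$(\beta,\eta)$-quiet} if $u$ and $\Phi u$ are regular, $\eta_0\le\eta$, and $\|B\|\le1+\beta$.

\head{Proof of Lemma 3} Take $c_2$ so large that $q\ge400n^2A^2$. Put $\beta=1/(8nq)$ and $\eta=q^{-3}$, so that $\omega\le\eta$. By Lemma 4 below, we can reach a $(\beta,\eta)$-quiet state $u$ within $q^{c_2}$ steps if $c_2$ is large. Restart the clock there.

Let $W(t)$ be the coordinate vector of $e^{-i\omega t}u(t)$ in chart $t\bmod2$. Then $W(0)=0$. Put $R=20nqA\eta$, and note that $A(2R+\eta)\le\beta$. The map $\Phi$ commutes with rotations. So, as long as $|W(t)|\le2R$, (\ref{lin}) shows that a free step gives
\[
|W(t+1)|\le(1+2\beta)|W(t)|+2A\eta .
\]
At every $q$-th step, we correct the agent whose new coordinate is largest in modulus, and set that coordinate to zero. This multiplies the norm by at most $(1-1/n)^{1/2}\le e^{-1/(2n)}$.

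Suppose $|W|\le R$ at a multiple of $q$. During the next $q$ steps, before the correction,
\[
|W|\le e^{2\beta q}(R+2qA\eta)=e^{1/(4n)}\Bigl(1+\frac1{10n}\Bigr)R\le2R .
\]
All angular errors are thus at most $2AR\le1/q\le1/n$. This gives (\ref{spin}) and shows that the correction is allowed by (B). After the correction,
\[
|W|\le e^{-1/(4n)}\Bigl(1+\frac1{10n}\Bigr)R\le R ,
\]
and the induction continues. \done

\head{Lemma 4} Let $0<\beta,\eta\le1/2$. From any state, a $(\beta,\eta)$-quiet state can be reached in at most $(n/(\beta\eta))^{c_3}$ free or corrected steps, where $c_3$ is an absolute constant.

\head{Proof} Write $\langle a,b\rangle=\sum_j\re(a_j\bar b_j)$, and define the energy
\[
F(u)=\sum_j|(Ku)_j|=\langle\Phi u,Ku\rangle\in[0,n^2].
\]
Since $K$ is symmetric,
\begin{equation}\label{energy}
F(\Phi u)-F(u)=\langle\Phi^2u-u,K\Phi u\rangle
=\frac12\sum_j|(K\Phi u)_j|\,|(\Phi^2u)_j-u_j|^2\ge0 .
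\end{equation}

First we show that \emph{from a state $u$ that is not regular, one corrected step raises $F$ by at least $1/(4n)$.} Let $|(Ku)_j|<1/(8n)$. Obtain $u'$ from $\Phi u$ by replacing its $j$-th heading with $\pm iu_j$. Then $\langle u',Ku\rangle\ge F(u)-1/(4n)$. As $K_{jj}=1$, we can choose the sign so that $Y=(Ku')_j$ satisfies $|\im(Y\bar u_j)|\ge1$. Hence
\[
F(u')-\langle Ku',u\rangle\ge|Y|-\re(Y\bar u_j)\ge\frac1{2|Y|}\ge\frac1{2n}.
\]
Since $\langle Ku',u\rangle=\langle u',Ku\rangle$, the claim follows.

Next, put $g=(\beta\eta/n)^{c}$ and $h=\lceil2\beta^{-1}\ln(1/g)\rceil$. For a large absolute constant $c$,
\begin{equation}\label{g}
9\sqrt{ng}\le\eta,\qquad A^3h^2\sqrt g\le\frac1{16\sqrt n}.
\end{equation}
In particular $g\le1/(8n)$. We claim that \emph{if no sequence of at most $2h+2$ steps from $u$ raises $F$ by $g$ or more, then $u$ is quiet.} Since $0\le F\le n^2$, this gives a quiet state within $(2h+2)n^2/g$ steps and proves the lemma.

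Assume the hypothesis of the claim, and put $u(t)=\Phi^tu$. The states $u(0),\dots,u(2h+1)$ are regular, because otherwise one further step would raise $F$ too much. Each step along this orbit raises $F$ by less than $g$. By (\ref{energy}),
\begin{equation}\label{two}
\dist(u(t+2),u(t))\le9\sqrt{ng}\qquad(0\le t\le2h-1).
\end{equation}
In particular $\eta_0\le\eta$. It remains to exclude the case $b:=\|B\|>1+\beta$.

In that case, let $\xi$ be a unit eigenvector of $BB^\top$ with eigenvalue $b^2$. Choose $j$ with $|\xi_j|\ge n^{-1/2}$. Define a second orbit $\tilde u(t)$, $t\ge1$, by turning the $j$-th heading of $u(1)$ through the angle $g/n$ and then taking free steps. This orbit is reachable from $u$ by (B), and $F(\tilde u(1))\ge F(u)-g$.

As before, the states $\tilde u(1),\dots,\tilde u(2h+1)$ are regular, and each step between them raises $F$ by less than $2g$. So (\ref{two}) also holds for $\tilde u$ when $t\ge1$. Moreover, $\dist(\tilde u(2),u(2))\le16g$ by (\ref{jac}). For $1\le t\le2h+1$, both orbits are therefore within $9h\sqrt{ng}+16g\le Ah\sqrt g$ of $z^{t\bmod2}$. Their coordinate vectors have norm at most $\varrho:=A^2h\sqrt g\le1/A$, and $\eta_0\le\varrho$ as well.

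Let $d(t)$ be the difference of these coordinate vectors. By (\ref{lin}),
\[
d(t+1)=(B_{t\bmod2}+E_t)\,d(t),\qquad\|E_t\|\le2A\varrho .
\]
By (\ref{g}), the product of these matrices for $t=1,\dots,2h$ differs in norm from $(BB^\top)^h$ by at most
\[
(b+2A\varrho)^{2h}-b^{2h}\le b^{2h}\bigl(e^{4Ah\varrho}-1\bigr)\le\frac{b^{2h}}{2\sqrt n}.
\]
The vector $d(1)$ has only its $j$-th entry nonzero, and $|d(1)|\ge g/(nA)$. Its component along $\xi$ gives $|(BB^\top)^hd(1)|\ge b^{2h}|d(1)|/\sqrt n$. Finally, $b^{2h}\ge e^{\beta h}\ge g^{-2}$. Together with (\ref{g}), this yields
\[
2\varrho\ge|d(2h+1)|\ge\frac{b^{2h}}{2\sqrt n}\cdot\frac g{nA}\ge\frac1{2n^{3/2}Ag}>2,
\]
which contradicts $\varrho\le1/A$. \done

Theorem 1 is now proved. The next result shows that it fails for $v=0$, and that the factor $r/v$ in its time bound is necessary. The example is a thickened form of the hexagon in \cite{HLG}. The stability of such rings without shills is well known \cite{SS}.

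\head{Proposition 5} There is an absolute constant $c_4>0$ with the following property. For every $n=6M$ there is a state with $100n$-generic positions such that, under any control by at most $c_4n$ shills, the headings lie in no half circle at any time $t$ with $vt\le r/10$.

\head{Proof} Take a regular hexagon of side $3r/4$. Within $r/100$ of its vertex $a\in\mathbb Z_6$, place a group $G_a$ of $M$ agents with mutual distances at least $r/(100n)$ and heading angle $a\pi/3$. These positions are $100n$-generic. While $vt\le r/10$, the ordinary neighbors of an agent of $G_a$ are exactly $G_{a-1}\cup G_a\cup G_{a+1}$.

Write $\theta_j=a\pi/3+\psi+w_j$ for $j\in G_a$. Let $\bar w_a$ be the mean of $w$ over $G_a$, and put $\|w\|^2=\sum_a\max_{j\in G_a}w_j^2$. With $k$ shills, and with $\|w\|$ and $k/M$ small, expanding (\ref{rule}) gives
\[
w_j'=\tfrac12\bar w_a+\tfrac14(\bar w_{a-1}+\bar w_{a+1})+O(\|w\|^2+k/M).
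\]
The linear part is symmetric. It has eigenvalue $1$ on constants and eigenvalues $3/4$, $1/4$, $0$ on their orthogonal complement. Absorbing the constant part into $\psi$, we obtain
\[
\|w'\|\le\tfrac34\|w\|+O(\|w\|^2+k/M).
\]
Initially $w=0$. If $c_4$ is small enough, induction keeps $\|w\|$ below a small absolute constant. Every gap between headings is then less than $\pi$. \done

\section{The Case of No Observation}

We return to the problem solved with full feedback in \cite{HLG}. There is one shill, the initial headings lie in $[0,\pi)$, and the target is $\pi$. Now the shill knows only the speed $v$, which may be any positive number.

Fix $\varepsilon>0$. Let $a_1,a_2,\dots$ be a sequence in which every rational number occurs infinitely often. The shill follows the path
\begin{equation}\label{spiral}
x_0(t)=(vt+a(t))\,e^{i\alpha(t)},\qquad a(0)=\alpha(0)=0,
\end{equation}
which is built in rounds. In round $m$ it shows the heading $\theta_0=\pi-1/m$ and does the following.
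\begin{enumerate}
\item It keeps $\alpha$ fixed, moves $a$ to $a_m$ in steps of at most $\varepsilon v$, and waits until $vt\ge|a_m|$.
\item It keeps $a=a_m$ and increases $\alpha$ by $\min(\varepsilon/2,1/m)/(t+1)$ at step $t$, until $\alpha$ has grown by at least $4\pi$.
\end{enumerate}
Each round ends, because the harmonic series diverges. Each step has length at most $(1+\varepsilon)v$.

\head{Theorem 6} Let $v>0$ and $\varepsilon>0$. For every $n\ge1$, every $r>0$, all initial positions and all initial headings in $[0,\pi)$, the control law (\ref{spiral}) gives $\theta_j(t)\to\pi$ for all $j$.

\head{Proof} Reflect the plane so that each angle $\theta$ becomes $\pi-\theta$. The ordinary headings now start in $(0,\pi]$, the heading of the shill decreases to $0$, and the target is $0$.

Each new heading lies between the least and the greatest neighboring heading. It equals $\pi$ only if all neighboring headings equal $\pi$. An agent that kept the heading $\pi$ forever would move on a straight line, and by Lemma 8 it would meet the shill. Hence from some time on, all headings lie in $(0,\vartheta]$ for some $\vartheta<\pi$.

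The rule (\ref{rule}) implies $\sum_k\sin(\theta_k(t)-\theta_j(t+1))=0$, where $k$ runs over the neighbors of $j$, including the shill if it is one. Write each sine as its argument times a factor in $[\sin\vartheta/\vartheta,1]$. We obtain
\begin{equation}\label{avg}
\theta_j(t+1)=\sum_k\lambda_{jk}(t)\theta_k(t),\qquad\sum_k\lambda_{jk}(t)=1,\qquad\lambda_{jk}(t)\ge\rho
\end{equation}
for all neighbors $k$, where $\rho=\sin\vartheta/((n+1)\vartheta)$.

The largest heading, that of the shill included, does not increase. Suppose its limit $\theta^*$ is positive. We isolate the top group by an argument usual for bidirectional averaging (compare \cite{Moreau,Lorenz}).

Let $k$ be the largest number such that the $k$-th largest ordinary heading tends to $\theta^*$. There is a $d>0$ such that, at arbitrarily late times, the shill and all ordinary agents but $k$ have headings at most $\theta^*-d$. Take such a time, so late that from then on the $k$ largest headings stay within $\rho d/2$ of $\theta^*$. Let $I$ be the set of these $k$ agents.

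By (\ref{avg}), every agent with a neighbor outside $I$ gets a new heading of at most
\[
(1-\rho)(\theta^*+\rho d/2)+\rho(\theta^*-d)<\theta^*-\rho d/2 .
\]
This applies to all ordinary agents outside $I$, since each is its own neighbor. It therefore cannot apply to any member of $I$. So $I$ has no outside neighbor, the outside headings stay at most $\theta^*-d$, and the argument repeats at the next step.

Thus $I$ evolves alone forever, and its headings tend to $\theta^*$. By Lemmas 7 and 8, its members meet the shill again. This contradiction shows that $\theta^*=0$. \done

\head{Lemma 7} Suppose a finite group evolves alone from some time on, satisfies (\ref{avg}), and has headings that tend to a common limit. Then $|x_j(t)|-vt$ converges for each member $j$.

\head{Proof} We use \cite[Theorem 1.1]{Chazelle}, which implies the following. If finitely many real numbers are updated as in (\ref{avg}), with a fixed $\rho>0$, along any sequence of undirected graphs with self-loops, then
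\[
\sum_t\ \sum_{j,k\text{ adjacent at time }t}|\theta_j(t)-\theta_k(t)|^s<\infty\qquad\text{for every }s>0 .
\]
Let $\ell(t)$ be the largest difference of headings along an edge at time $t$. Then $\sum_t\ell(t)^{1/3}<\infty$.

Rotate the plane so that the limit angle is $0$, and consider large $t$. Put
\[
y_j=\im x_j,\qquad w_j=\sin\theta_j,\qquad \zeta_j(t)=y_j(t)-vt\,w_j(t).
\]
By (\ref{rule}),
\begin{equation}\label{zeta}
\zeta_j(t+1)=y_j(t)-vt\,w_j(t+1).
\end{equation}
The number $w_j(t+1)$ is a convex combination of the neighboring values $w_k(t)$. This has two consequences. First, $|\zeta_j(t+1)-\zeta_j(t)|\le vt\,\ell(t)$. Second, $\zeta_j(t+1)$ is a convex combination of the numbers $\zeta_k(t)+y_j(t)-y_k(t)$, where $|y_j-y_k|\le r$. Hence
\[
\max_j|\zeta_j(t+1)|-\max_j|\zeta_j(t)|\le\min(r,vt\,\ell(t))\le r^{2/3}(vt\,\ell(t))^{1/3}.
\]
Summing gives $\zeta_j(t)=O(t^{1/3})$. By (\ref{zeta}),
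\[
\frac{y_j(t+1)}{t+1}-\frac{y_j(t)}t=-\frac{\zeta_j(t+1)}{t(t+1)}=O(t^{-5/3}).
\]
Since $y_j(t)/t\to0$, we get $y_j(t)=O(t^{1/3})$ and then $w_j(t)=O(t^{-2/3})$. So $\sum_t(1-\cos\theta_j(t))$ is finite, and $\re x_j(t)-vt$ converges. Finally, $|x_j|-\re x_j=O(y_j^2/t)\to0$. \done

\head{Lemma 8} If the heading of agent $j$ converges and $|x_j(t)|-vt$ has a finite limit $a^*$, then $\liminf_{t\to\infty}|x_j(t)-x_0(t)|=0$.

\head{Proof} The direction of $x_j(t)$ tends to the limit heading. We can thus write $x_j(t)=|x_j(t)|e^{i\psi(t)}$ with $\psi(t)$ convergent. The angle between the position and the next step tends to zero, so $\psi(t+1)-\psi(t)=o(1/t)$.

In the second part of a late round $m$, the difference $\alpha-\psi$ grows by more than $2\pi$, in increments of size $o(1/t)$. At some time in that part it is therefore within $o(1/t)$ of a multiple of $2\pi$. At that time $|x_j-x_0|\le|a^*-a_m|+o(1)$. We let $m\to\infty$ along a subsequence with $a_m\to a^*$. \done

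The shill does not even need the exact local rule. Suppose the terms of (\ref{sum}) carry unknown, time-varying weights from a compact subinterval of $(0,\infty)$. Then (\ref{avg}) holds with a smaller $\rho$, and the proof is unchanged.

Some excess of speed is necessary, since a shill of speed $v$ never catches a distant agent flying straight away from it. The dimension matters too.

\head{Proposition 9} Consider (\ref{sum})--(\ref{rule}) in $\mathbb R^3$, with $v>0$ and unit vectors as headings. Fix finitely many shill paths, with jumps allowed, and a nonempty open set $U$ of headings. Then there is a flock of one agent, with heading in $U$, that never meets a shill.

\head{Proof} Fix a large $t_0$. Start the agent at a point $x$ farther than $r+vt_0$ from all positions taken by the shills up to time $t_0$. For $t>t_0$, the headings $u$ for which $x+vtu$ is within $r$ of a given point have area $O(r^2/(vt)^2)$. Sum over the shills and over $t>t_0$. For large $t_0$ the total is smaller than the area of $U$. \done

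\section{Concluding Remarks}

For slow planar flocks in general position, the number of shills needed for complete control does not grow with the size of the flock, and the initial headings play no role. The motion of the agents is essential here, since a motionless flock can resist a proportional number of shills. From a half circle, the synchronization theorem of \cite{HLG} holds at every positive speed with no feedback and no jumps.

These results do not settle the controllability problem in full. We have not optimized the exponent $C$, and our proof makes it large. We do not know whether a bounded number of shills suffices for arbitrary headings when $v/r$ is fixed and $n$ grows. Nor do we know whether one or two shills suffice in Theorem 1. Its control law uses jumps and exact state information, and it disconnects the flock on the way. Theorem 6 gives no rate of convergence. Both theorems concern the model without noise.

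\end{document}
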